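\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mat{P}}
\newcommand{\bQ}{\mat{Q}}
\newcommand{\bM}{\mat{M}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Beyond Ceilings: The Exact Threshold For Finetuning Diagonal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-efficient fine-tuning (PEFT) trains a small part of a model, so it can stop at a point where full fine-tuning would still make progress. For DiaBlo, which trains $N$ diagonal blocks of an $m_1\times m_2$ weight matrix, Gurses et al.\ exclude this when the activations and the output gradient are both generic, of ranks $r_1$ and $r_2$, and $N\ge\lceil r_1N/m_1\rceil\lceil r_2N/m_2\rceil$. In this work, we replace their sufficient condition by a necessary and sufficient one, valid for all sizes and ranks. The two ratios must be rounded up to an explicit set $\Sigma_N$, which contains the whole interval $[2,N-2]$, instead of to the integers. Whenever $r_1/m_1+r_2/m_2\le1$, the condition is exactly $N\le m_1m_2/(r_1r_2)$, and no method with the same number of parameters can do better. We also compute the dimension of the space of missed gradients in all remaining cases. We then weaken the genericity assumption. When only one of the two matrices is generic and the other is arbitrary, we locate the threshold up to a relative error $2\sqrt{\ln(r_1r_2)/d}$, where $d$ is the block width on the generic side, and we show that some such error is unavoidable. When neither is generic, we give a deterministic criterion with an optimal constant.
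\end{abstract}

\section{Introduction}

Full fine-tuning (FT) of a large language model is expensive, and PEFT methods such as LoRA \citep{hu2022} lower the cost by restricting the weight update. The optimizer then sees only a projection of the gradient. A basic question about any such method is whether this projection can vanish while the full gradient does not.

\citet{gurses2025} introduced DiaBlo, which trains the $N$ diagonal blocks of a weight matrix of size $m_1\times m_2$, and studied this question under a low-rank model. Their main result (Theorem~2 there) assumes that the activations and the output gradient are generic of ranks $r_1$ and $r_2$. It shows that stationarity in the diagonal blocks forces stationarity in the whole matrix if
\begin{equation}\label{eq:old}
N\ge\Big\lceil\frac{r_1N}{m_1}\Big\rceil\Big\lceil\frac{r_2N}{m_2}\Big\rceil .
\end{equation}
They read \eqref{eq:old} as an approximation to the parameter count $N\le m_1m_2/(r_1r_2)$. Neither condition is the true threshold. For a layer of width $4096$, condition \eqref{eq:old} can exclude almost half of the admissible values of $r_2$. In the other direction, the parameter count can hold while thousands of gradient directions are missed. Moreover, the theorem gives no information if either matrix has special structure.

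In this work, we find the true threshold and determine how it changes as genericity is removed. The results are the following.
\begin{itemize}
\item \textbf{Exact Threshold}: Under the hypotheses of \citet{gurses2025}, we give a closed-form necessary and sufficient condition, together with the exact number of missed directions (Theorem~\ref{thm:exact}).
\item \textbf{Optimality of Diagonal Blocks}: If $r_1/m_1+r_2/m_2\le1$, diagonal blocks suffice as soon as they contain $r_1r_2$ parameters. No parameterization suffices with fewer (Corollary~\ref{cor:count}).
\item \textbf{One Generic Side Is Enough}: If one matrix is arbitrary, a single number attached to it, its \emph{spread}, determines the threshold up to a factor $1+o(1)$ once the block width is large compared with $\ln(r_1r_2)$ (Theorem~\ref{thm:one}). An assumption relating the width to the ranks is necessary (Proposition~\ref{prop:sharp}).
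\item \textbf{A Guarantee Without Genericity}: If the two spreads add up to more than $N$, no genericity is needed, and the constant $N$ is optimal (Theorem~\ref{thm:none}).
\end{itemize}

\section{Background and Related Works}

The proof of \eqref{eq:old} shows that a stack of $N$ Kronecker products has full column rank, by tiling an $r_1\times r_2$ grid with rectangles. For blocks of size $1\times1$ this stack is a Khatri--Rao product, which generically has maximal rank \citep{jiang2001}. The block version and its generic rank are considered by \citet{delathauwer2008} in connection with block term decompositions. That rank is not always maximal, and Theorem~\ref{thm:exact} computes it for all equal block sizes. For a general mask of trainable entries, the same question asks for the rank function of the tensor matroid, which is dual to bipartite rigidity and is related to generic matrix completion \citep{bernstein2018,brakensiek2024}.

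Our proof of Theorem~\ref{thm:exact} starts from the min--max formula of \citet{schofield1992} for homomorphisms between general quiver representations. Lemma~\ref{lm:minmax} is that formula for a star quiver. It is not new, and we include a proof along Schofield's lines because we need it over $\R$ and in matrix form. The formula is recursive, and our task is to solve the recursion. \citet{reineke2022} solved the related recursion for subrepresentations of generalized Kronecker quivers, and Step~3 of our Lemma~\ref{lm:E} parallels his quadratic estimate. The set $\Sigma_N$ in our answer was discovered by \citet{krs2002}, as the set of scalars $\alpha$ such that $\alpha I$ is a sum of $N$ orthogonal projections. Its two symmetries also underlie the classification of tight fusion frames by \citet{casazza2011}, and Lemma~\ref{lm:E} is a counterpart of these results for dimension inequalities.

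What we call spread is the best constant in the subspace inequality familiar from semistability \citep{king1994} and from Brascamp--Lieb theory \citep{bcct2008}. When one representation is fixed and arbitrary, \citet{crawley1996} proved that the min--max formula holds in the limit where the other dimension vector is scaled to infinity. For spaces of $n\times n$ matrices, \citet{derksen2017} showed that a blow-up of size $n-1$ suffices; see \citet{iwamasa2026} for low-rank coefficients. Theorem~\ref{thm:one} shows that in our setting a logarithmic size suffices under any constant slack. Its proof uses monotonicity of rank increments, an idea present in the concavity argument of Derksen and Makam, and combines it with the spread to obtain a linear recurrence inequality. An analytic relative, in which logarithmic size also suffices, is the spectral bound of \citet{haagerup1999} for square complex Gaussian matrices with operator coefficients. Its hypotheses are norm bounds rather than dimension inequalities.

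\section{Methodology}

\subsection{Gradients Missed by Diagonal Blocks}

\paragraph{Setting}
We keep the notation of \citet{gurses2025}. A layer computes $\mat{Y}=\mat{X}\mat{W}$ with $\mat{X}\in\R^{b\times m_1}$ and $\mat{W}=\mat{W}_0+\mat{D}\in\R^{m_1\times m_2}$. Throughout, $N\ge2$ divides $m_1$ and $m_2$, $d_k=m_k/N$, and $\mat{D}=\mathrm{diag}(\mat{D}_1,\ldots,\mat{D}_N)$ has blocks of size $d_1\times d_2$. For a differentiable loss, the full gradient is $\mat{g}_{\mat{W}}=\mat{X}^\top\mat{g}_{\mat{Y}}$, and $\mat{g}_{\mat{D}_i}$ is its $i$-th diagonal block. Let $S_1\subseteq\R^{m_1}$ and $S_2\subseteq\R^{m_2}$ be the row spaces of $\mat{X}$ and $\mat{g}_{\mat{Y}}$, of dimensions $r_1,r_2\ge1$. We write
\[
x=\frac{r_1}{d_1}=\frac{r_1N}{m_1},\qquad y=\frac{r_2}{d_2}=\frac{r_2N}{m_2}.
\]

\paragraph{The Blind Space}
For subspaces $U,V$, let $U\otimes V$ be the space of matrices with columns in $U$ and rows in $V$. The full gradient lies in $S_1\otimes S_2$. The gradients that DiaBlo cannot see form the \emph{blind space}
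\[
\cB(S_1,S_2)=\{\mat{G}\in S_1\otimes S_2:\ \mat{G}_{11}=\cdots=\mat{G}_{NN}=\mat{0}\}.
\]
Let the rows of $\bP=(\bP_1\ \cdots\ \bP_N)\in\R^{r_1\times m_1}$ and $\bQ=(\bQ_1\ \cdots\ \bQ_N)\in\R^{r_2\times m_2}$ be bases of $S_1$ and $S_2$. Then $\bM\mapsto\bP^\top\bM\bQ$ identifies the kernel of
\begin{equation}\label{eq:T}
T_{\bP,\bQ}(\bM)=(\bP_1^\top\bM\bQ_1,\ldots,\bP_N^\top\bM\bQ_N)
\end{equation}
with the blind space. As in the proof of \eqref{eq:old}, \emph{generic} means that the basis matrices lie outside the zero set of some nonzero polynomial.

We say that \emph{diagonal blocks suffice} for $(S_1,S_2)$ if, for every $b$ and all $\mat{X},\mat{g}_{\mat{Y}}$ with these row spaces, $\mat{g}_{\mat{D}_1}=\cdots=\mat{g}_{\mat{D}_N}=\mat{0}$ implies $\mat{g}_{\mat{W}}=\mat{0}$. This is equivalent to $\cB(S_1,S_2)=0$. One direction is immediate. For the other, let $\bP^\top\bM\bQ\ne\mat{0}$ be blind, take $b=r_1+r_2$, and set
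\[
\mat{X}=\begin{pmatrix}\bP\\ \mat{0}\end{pmatrix},\qquad
\mat{Z}=\begin{pmatrix}\bM\bQ\\ \bQ\end{pmatrix},\qquad
\mathcal{L}(\mat{W})=\tfrac12\|\mat{X}(\mat{W}-\mat{W}_0)+\mat{Z}\|_F^2 .
\]
At $\mat{D}=\mat{0}$ we have $\mat{g}_{\mat{Y}}=\mat{Z}$ and $\mat{g}_{\mat{W}}=\bP^\top\bM\bQ$. By convexity this point is a global minimizer for DiaBlo, yet it is not stationary for full FT.

\paragraph{A Finer Ceiling}
Let $t_0=0$ and $t_{j+1}=N/(N-t_j)$, stopping if the value $N$ is reached. The sequence is $0,1,2$ for $N=2$ and $0,1,\frac32,2,3$ for $N=3$. For $N\ge4$ it begins $0,1,\frac{N}{N-1},\frac{N-1}{N-2}$ and increases to the smaller root of $t(N-t)=N$. Define
\[
\Sigma_N=\{t_j\}_j\ \cup\ \{t\in[0,N]:t(N-t)\ge N\}\ \cup\ \{N-t_j\}_j .
\]
This closed set contains $0,1,\ldots,N$, and for $N\ge4$ it contains $[2,N-2]$. Its \emph{gaps} in $[0,N]$ are the intervals $(t_j,t_{j+1})$ and $(N-t_{j+1},N-t_j)$. For $t\in[0,N]$, let $\lceil t\rceil_N$ be the least element of $\Sigma_N$ that is at least $t$, and let $\lfloor t\rfloor_N$ be the greatest that is at most $t$.

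\paragraph{Spread}
Let $\pi_i$ be the projection of $\R^m=\R^{d}\oplus\cdots\oplus\R^{d}$ onto its $i$-th block. The \emph{spread} of a nonzero subspace $S\subseteq\R^m$ is
\[
\kappa(S)=\min_{0\ne U\subseteq S}\frac{\sum_{i=1}^N\dim\pi_iU}{\dim U}.
\]
It satisfies $1\le\kappa(S)\le\min(N,m/\dim S)$. The spread of a line is the number of blocks on which it is nonzero.

\subsection{Theoretical Analysis}

\paragraph{The Exact Threshold}
Condition \eqref{eq:old} becomes necessary and sufficient once its ceilings are taken in $\Sigma_N$. We write $t_+=\max(t,0)$.

\begin{theorem}\label{thm:exact}
Suppose that $(S_1,S_2)$ is a generic pair of subspaces of dimensions $r_1,r_2$. Then diagonal blocks suffice if and only if
\begin{equation}\label{eq:new}
N\ge\Big\lceil\frac{r_1N}{m_1}\Big\rceil_N\,\Big\lceil\frac{r_2N}{m_2}\Big\rceil_N .
\end{equation}
If \eqref{eq:new} fails, they suffice for no pair of these dimensions. More precisely, with $x^-=\lfloor x\rfloor_N$ and $x^+=\lceil x\rceil_N$, the generic blind space satisfies
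\begin{equation}\label{eq:dim}
\frac{\dim\cB(S_1,S_2)}{d_1d_2}=
\begin{cases}
(xy-N)_+, & x\in\Sigma_N,\\[4pt]
\dfrac{(x^+-x)(x^-y-N)_++(x-x^-)(x^+y-N)_+}{x^+-x^-}, & x\notin\Sigma_N.
\end{cases}
\end{equation}
\end{theorem}

Since $\lceil t\rceil_N\le\lceil t\rceil$, the theorem contains the guarantee \eqref{eq:old}. In the low-rank regime the rounding disappears altogether.

\begin{corollary}\label{cor:count}
Suppose that $r_1/m_1+r_2/m_2\le1$, or that one of $x,y$ lies in $\Sigma_N$. Then diagonal blocks suffice for a generic pair if and only if $N\le m_1m_2/(r_1r_2)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:exact}. DiaBlo has $m_1m_2/N$ parameters, so the corollary says that $r_1r_2$ of them are enough. A differentiable parameterization with $p<r_1r_2$ parameters has at most $p$ independent tangent directions at any point, and some nonzero element of $S_1\otimes S_2$ is orthogonal to all of them. In this regime the fixed diagonal mask is therefore optimal, even among methods designed with knowledge of $S_1$ and $S_2$.

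\paragraph{One Generic Side Is Enough}
We now let $S_2$ be any subspace. It may be sparse, or have repeated or dependent coordinates. The problem is symmetric, so the same result holds for arbitrary activations and a generic output gradient.

\begin{theorem}\label{thm:one}
Let $S_2$ be an arbitrary subspace of dimension $r_2$, and let $\kappa=\kappa(S_2)$.
\begin{enumerate}
\item[(a)] If $N>\kappa m_1/r_1$, then diagonal blocks suffice for no $S_1$ of dimension $r_1$.
\item[(b)] If $N\le(1-\varepsilon)\kappa m_1/r_1$ with $\varepsilon>2\sqrt{\ln(r_1r_2)/d_1}$, then they suffice for generic $S_1$ of dimension $r_1$.
\end{enumerate}
More precisely, whenever $x<\kappa$, generic $S_1$ satisfies
\begin{equation}\label{eq:rate}
\dim\cB(S_1,S_2)\le r_1r_2\,e^{-d_1I(x,\kappa)},\qquad
I(x,\kappa)=x\ln\frac{x(1+\kappa)}{\kappa(1+x)}+\ln\frac{1+\kappa}{1+x}.
\end{equation}
\end{theorem}

Appendix~\ref{app:one} contains the proof. The two parts match up to a factor $1+o(1)$ when $d_1/\ln(m_1m_2)\to\infty$, uniformly in $N$ and $S_2$. The dependence on $r_2$ cannot be removed.

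\begin{proposition}\label{prop:sharp}
Fix $N$, $d_1$ and $r_1$ with $d_1<r_1\le m_1$, and let $0<\lambda<N-m_1/r_1$. There exist a multiple $m_2$ of $N$ and a subspace $S_2\subseteq\R^{m_2}$ with $\kappa(S_2)>\lambda$ such that diagonal blocks suffice for no $S_1$ of dimension $r_1$.
\end{proposition}

The construction is in Appendix~\ref{app:sharp}. For example, take $r_1=2d_1$ and any $d_1$. Failure then occurs with spread arbitrarily close to $N/2$ or larger, whereas the obstruction in part (a) is absent as soon as the spread is at least $2$.

\paragraph{A Guarantee Without Genericity}
The exceptional set in Theorem~\ref{thm:one} depends on $S_2$, and training may couple the two row spaces. Our last result allows arbitrary coupling. Choose $\bP,\bQ$ with orthonormal rows and put $\mu_1=\max_i\|\bP_i\|_2^2$ and $\mu_2=\max_i\|\bQ_i\|_2^2$.

\begin{theorem}\label{thm:none}
Let $S_1,S_2$ be arbitrary. If $\kappa(S_1)+\kappa(S_2)>N$, then diagonal blocks suffice, and this can fail when the sum equals $N$. Moreover, $\kappa(S_k)\ge1/\mu_k$ for $k=1,2$, and
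\begin{equation}\label{eq:stable}
\sum_{i=1}^N\|\mat{g}_{\mat{D}_i}\|_F^2\ \ge\ (\mu_1+\mu_2-N\mu_1\mu_2)\,\|\mat{g}_{\mat{W}}\|_F^2 .
\end{equation}
\end{theorem}

See Appendix~\ref{app:none} for the proof. If $r_1\le d_1$, every $\pi_i$ is injective on a generic $S_1$, so $\kappa(S_1)=N$ and the criterion holds for all $S_2$. By convexity, this recovers the least squares result (Theorem~1) of \citet{gurses2025}.

\section{Examples}

\paragraph{Setting}
We evaluate the formulas for $m_1=m_2=4096$ and the block counts commonly used with DiaBlo. No training experiments are involved.

\paragraph{Results}
Table~\ref{tab:ranks} shows that the admissible rank can nearly double. In the first four rows $x\in\Sigma_N$, so the parameter count is attained. In the last row $x$ lies in the gap $(1,\frac{32}{31})$, and the count is not attained. For instance, with $r_2=4000$ there are more parameters than $r_1r_2$, yet \eqref{eq:dim} gives a blind space of dimension $2048$.

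For the one-sided bound, take $N=64$ and any $S_2$ of spread $8$, so that $r_2\le512$. At $r_1=240$ we have $d_1I(3.75,8)>12.4>\ln(240\cdot512)$, so diagonal blocks suffice for generic $S_1$. They never suffice for $r_1>512$.

\begin{table}[h]
\centering
\caption{Largest gradient rank $r_2$ allowed by each condition for $m_1=m_2=4096$.}
\label{tab:ranks}
\begin{tabular}{cc|ccc}
\toprule
$N$ & $r_1$ & Condition \eqref{eq:old} & Exact threshold \eqref{eq:new} & Parameter count\\
\midrule
128 & 33 & 2048 & \textbf{3971} & 3971\\
128 & 72 & 1344 & \textbf{1820} & 1820\\
64 & 80 & 2048 & \textbf{3276} & 3276\\
64 & 520 & 448 & \textbf{504} & 504\\
32 & 130 & 2048 & \textbf{3968} & 4032\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined exactly when, for generic row spaces, stationarity in the diagonal blocks implies stationarity for full fine-tuning. In the low-rank regime the answer is the parameter count, so diagonal blocks are optimal. With one arbitrary row space the threshold is given asymptotically by its spread, and with two arbitrary row spaces an additive condition on the spreads is sufficient. Like the theorem they strengthen, these results concern exact ranks, and they do not assert that training ends at a generic pair. The optimal order of the slack $\varepsilon$ in Theorem~\ref{thm:one} remains open.

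\begin{thebibliography}{99}\small
\bibitem[Bennett et al.(2008)]{bcct2008} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.}, 17, 2008.
\bibitem[Bernstein et al.(2018)]{bernstein2018} D.~I. Bernstein, G.~Blekherman, and R.~Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.
\bibitem[Brakensiek et al.(2024)]{brakensiek2024} J.~Brakensiek, M.~Dhar, J.~Gao, S.~Gopi, and M.~Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778, 2024.
\bibitem[Casazza et al.(2011)]{casazza2011} P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou. Constructing tight fusion frames. \emph{Appl. Comput. Harmon. Anal.}, 30, 2011.
\bibitem[Crawley-Boevey(1996)]{crawley1996} W.~Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. \emph{Trans. Amer. Math. Soc.}, 348, 1996.
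\bibitem[De~Lathauwer(2008)]{delathauwer2008} L.~De~Lathauwer. Decompositions of a higher-order tensor in block terms, Part I: Lemmas for partitioned matrices. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem[Derksen and Makam(2017)]{derksen2017} H.~Derksen and V.~Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.}, 310, 2017.
\bibitem[Gurses et al.(2025)]{gurses2025} S.~Gurses, A.~Zhang, Y.~Deng, X.~Dong, X.~Li, N.~Wang, P.~Yin, and Z.~Yang. DiaBlo: Diagonal blocks are sufficient for finetuning. arXiv:2506.03230, 2025; ICLR 2026.
\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{haagerup1999} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4, 1999.
\bibitem[Hu et al.(2022)]{hu2022} E.~J. Hu et al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.
\bibitem[Iwamasa(2026)]{iwamasa2026} Y.~Iwamasa. Blow-up size for the noncommutative rank of linear symbolic matrices with low-rank coefficients. arXiv:2611.31963, 2026.
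\bibitem[Jiang et al.(2001)]{jiang2001} T.~Jiang, N.~D. Sidiropoulos, and J.~M.~F. ten Berge. Almost-sure identifiability of multidimensional harmonic retrieval. \emph{IEEE Trans. Signal Process.}, 49, 2001.
\bibitem[King(1994)]{king1994} A.~D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.}, 45, 1994.
\bibitem[Kruglyak et al.(2002)]{krs2002} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko. On sums of projections. \emph{Funct. Anal. Appl.}, 36, 2002.
\bibitem[Reineke(2022)]{reineke2022} M.~Reineke. Dimension expanders via quiver representations. arXiv:2202.07334, 2022.
\bibitem[Schofield(1992)]{schofield1992} A.~Schofield. General representations of quivers. \emph{Proc. London Math. Soc.}, 65, 1992.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs}

A \emph{configuration} of shape $(r;a)$, where $r$ and the entries of $a=(a_1,\ldots,a_N)$ are nonnegative integers, is a tuple $\bP$ of matrices $\bP_i\in\R^{r\times a_i}$. We view it as a family of linear maps $\bP_i^\top:\R^r\to\R^{a_i}$. If every $a_i$ equals $d$, we write the shape as $(r;d)$. For a subspace $U\subseteq\R^r$, put
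\[
\varphi_{\bP}(U)=\sum_{i=1}^N\dim\bP_i^\top U .
\]
We call $\bP$ \emph{$\lambda$-spread} if $\varphi_{\bP}(U)\ge\lambda\dim U$ for all $U$. For shape $(r;d)$ with $r\ge1$ and $\lambda>0$, this says that $(\bP_1\ \cdots\ \bP_N)$ has full row rank and its row space has spread at least $\lambda$.

For two configurations, let $h(\bP,\bQ)=\dim\ker T_{\bP,\bQ}$, with $T$ as in \eqref{eq:T}. A matrix with polynomial entries attains its maximal rank generically. Hence $h$ attains its minimum generically, both jointly and in either argument when the other is fixed.

\subsubsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Three lemmas precede the proof. The first is the formula of \citet{schofield1992}.

\begin{lemma}\label{lm:minmax}
Let $\bP$ and $\bQ$ range over the configurations of shapes $(r;a)$ and $(s;c)$, and put
\[
H(\bP)=\max_{U\subseteq\R^r}\Big(s\dim U-\sum_ic_i\dim\bP_i^\top U\Big).
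\]
Then $h(\bP,\bQ)\ge H(\bP)$ for all $\bP,\bQ$, and $\min h=\min H$. A generic $\bP$ minimizes $H$.
\end{lemma}

\begin{proof}
The map $T_{\bP,\bQ}$ sends $U\otimes\R^s$ into $\bigoplus_i(\bP_i^\top U)\otimes\R^{c_i}$. Comparing dimensions gives $h\ge H$. Let $h^*=\min h$. Fixing the $\bQ$ of a minimizing pair shows that $H(\bP)\le h^*$ for generic $\bP$. It remains to prove $H(\bP)\ge h^*$ for all $\bP$. We use induction on $r$, for all $a$ at once. If $h^*=0$, which includes the case $r=0$, take $U=0$. Assume now that $h^*>0$.

The set $\{\bP:H(\bP)\ge h^*\}$ is closed, because Grassmannians are compact and ranks cannot increase in a limit. So it is enough to show that it meets every nonempty open set $O$.

Call $\bQ$ \emph{regular} if, for each shape $(r';a')$ with $r'<r$ and $a'_i\le a_i$ for all $i$, we have $\min_{\bP'}h(\bP',\bQ)=\min_{\bP',\bQ'}h(\bP',\bQ')$, where $\bP'$ has that shape. There are finitely many such shapes. Fixing the $\bP'$ of a minimizing pair for each shows that generic $\bQ$ is regular. Hence there is a nonempty open set $\Omega$ of pairs with $\bP\in O$, $\bQ$ regular and $h(\bP,\bQ)=h^*$.

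Choose $(\bP,\bQ)\in\Omega$ and $\bM\in\ker T_{\bP,\bQ}$ so that $k=\rank\bM$ is as large as possible. Then $k\ge1$. Write $T=T_{\bP,\bQ}$, let $U$ and $V$ be the column and row spaces of $\bM$, and set
\[
L=U\otimes\R^s+\R^r\otimes V,\qquad
L'=\bigoplus_i\big((\bP_i^\top U)\otimes\R^{c_i}+\R^{a_i}\otimes(\bQ_i^\top V)\big).
\]
Here $L$ is the tangent space at $\bM$ to the manifold of rank-$k$ matrices. We claim that $\ker T\subseteq L$ and $T(L)=L'$.

The inclusion $T(L)\subseteq L'$ is clear. Take any directions $\dot\bP,\dot\bQ$ and any $\bM_1\in\ker T$. For small $t$, the pair $(\bP+t\dot\bP,\bQ+t\dot\bQ)$ stays in $\Omega$. Its map $T_t$ therefore has constant rank, and the orthogonal projector $\Pi_t$ onto $\ker T_t$ is smooth in $t$. The curve $\bM(t)=\Pi_t(\bM+t\bM_1)$ starts at $\bM$ and has rank at most $k$, by the choice of $k$. Its derivative $\dot\bM$ at $0$ thus lies in $L$. When $\dot\bP$ and $\dot\bQ$ vanish we have $\dot\bM=\bM_1$, which proves $\ker T\subseteq L$. In general, differentiating $T_t\bM(t)=0$ gives
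\[
T(\dot\bM)=-\big(\dot\bP_i^\top\bM\bQ_i+\bP_i^\top\bM\dot\bQ_i\big)_{i=1}^N .
\]
The row space of $\bM\bQ_i$ is $\bQ_i^\top V$, and the column space of $\bP_i^\top\bM$ is $\bP_i^\top U$. So the right side ranges over all of $L'$, and the claim follows.

With $\alpha_i=\dim\bP_i^\top U$ and $\gamma_i=\dim\bQ_i^\top V$, the claim yields
\[
h^*=\dim L-\dim L'=\Big(sk-\sum_ic_i\alpha_i\Big)+\beta,\qquad
\beta=(r-k)k-\sum_i(a_i-\alpha_i)\gamma_i .
\]
For every $\bP'$ of shape $(r-k;a-\alpha)$, the map $T_{\bP',\bQ}$ sends $\R^{r-k}\otimes V$ into $\bigoplus_i\R^{a_i-\alpha_i}\otimes(\bQ_i^\top V)$, so $h(\bP',\bQ)\ge\beta$. Since $\bQ$ is regular, the induction hypothesis gives $H(\bP')\ge\beta$ for every $\bP'$ of this shape. Apply this to the induced maps $\R^r/U\to\R^{a_i}/\bP_i^\top U$, and take the preimage in $\R^r$ of a maximizing subspace. This adds $k$ to its dimension and $\alpha_i$ to the dimension of its $i$-th image. Therefore $H(\bP)\ge sk-\sum_ic_i\alpha_i+\beta=h^*$, with $\bP\in O$.
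\end{proof}

We now specialize to shapes $(r_1;d_1)$ and $(r_2;d_2)$, allowing all integers $r_k\ge0$ and $d_k\ge1$. For real $t$, let $H_t(\bP)=\max_U\big(t\dim U-\varphi_{\bP}(U)\big)$. Applying Lemma~\ref{lm:minmax} on each side gives
\begin{equation}\label{eq:Phi}
\frac{\min h}{d_1d_2}=\frac{\min_{\bP}H_y(\bP)}{d_1}=\frac{\min_{\bQ}H_x(\bQ)}{d_2}.
\end{equation}
The middle term depends on $(r_2,d_2)$ only through $y$, and the last depends on $(r_1,d_1)$ only through $x$. The common value is therefore a symmetric function $\Phi(x,y)$ of two nonnegative rationals. Define
\[
E=\{x\in\mathbb{Q}_{>0}:\Phi(x,N/x)=0\}.
\]
By \eqref{eq:Phi}, for any positive integers $r,d$ and $x=r/d$,
\begin{equation}\label{eq:E}
x\in E\iff\text{some configuration of shape $(r;d)$ is $(N/x)$-spread.}
\end{equation}

\begin{lemma}\label{lm:E}
The set $E$ consists of the positive rational points of $\Sigma_N$, and it is invariant under $x\mapsto N/x$.
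\end{lemma}

\begin{proof}
\emph{Step 1: inversion.} The invariance follows from the symmetry of $\Phi$. Since $\varphi_{\bP}(U)\le N\dim U$, every $x\in E$ is at least $1$, and hence $E\subseteq[1,N]$. The configuration of shape $(1;1)$ with all entries $1$ is $N$-spread. Thus $1\in E$ and $N\in E$.

\emph{Step 2: if $x\in E$ and $x<N$, then $N-x\in E$.} Write $x=r/d$ and $m=Nd$. Call $B\subseteq\R^m$ a \emph{product subspace} if $B=\bigoplus_i\pi_iB$. A nonzero subspace $S$ has spread at least $\lambda>0$ if and only if $\lambda\dim(S\cap B)\le\dim B$ for all product subspaces $B$. To see this, take $U=S\cap B$ in one direction and $B=\bigoplus_i\pi_iU$ in the other. By \eqref{eq:E}, some $S$ of dimension $r$ has spread at least $m/r$. If $B$ is a product subspace then so is $B^\perp$, and
\[
\dim(S^\perp\cap B)=\dim B-r+\dim(S\cap B^\perp)
\le\dim B-r+\frac rm(m-\dim B)=\frac{m-r}{m}\dim B .
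\]
So $S^\perp$, of dimension $(N-x)d$, has spread at least $N/(N-x)$. By \eqref{eq:E}, $N-x\in E$.

\emph{Step 3: every rational $x$ with $x(N-x)\ge N$ lies in $E$.} Write $x=r/d$. The hypothesis says $N(x-1)\ge x^2$, and in particular $x>1$. Suppose that $\bP$ has shape $(r;d)$ and is not $(N/x)$-spread. Then there is a subspace $U$ of some dimension $k\ge1$ for which the numbers $\alpha_i=\dim\bP_i^\top U$ have mean $\bar\alpha<k/x$. Fix such numerical data $k,\alpha$. For each $U$, the condition on $\bP_i$ defines a submanifold of codimension $(d-\alpha_i)(k-\alpha_i)$. The pairs $(U,\bP)$ with these data thus form a bundle over the Grassmannian, of total dimension
\[
Nrd+k(r-k)-\sum_i(d-\alpha_i)(k-\alpha_i).
\]
The function $t\mapsto(d-t)(k-t)$ is convex, and $\bar\alpha<k/x\le\min(d,k)$. Hence
\begin{align*}
\sum_i(d-\alpha_i)(k-\alpha_i)&\ge N(d-\bar\alpha)(k-\bar\alpha)
>N\Big(d-\frac kx\Big)\Big(k-\frac kx\Big)\\
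&=\frac{N(x-1)}{x^2}\,k(r-k)\ge k(r-k).
\end{align*}
The bundle has dimension less than $Nrd$, so its projection to the space of configurations has measure zero. There are finitely many choices of $k,\alpha$. Almost every $\bP$ is therefore $(N/x)$-spread, and $x\in E$.

\emph{Step 4: the discrete points and the gaps.} We have $N-t_0\in E$. If $N-t_j\in E$, then $t_{j+1}\in E$ by Step~1, and $N-t_{j+1}\in E$ by Step~2 unless it is zero. With Step~3, this shows that $E$ contains all positive rational points of $\Sigma_N$.

Conversely, suppose that $x\in E\cap(t_j,t_{j+1})$ with $j\ge1$. Then $x>1$, and Steps~1 and~2 give $N-N/x\in E$. The map $x\mapsto N-N/x$ is increasing and inverts the recursion for $t_j$, so this point lies in $(t_{j-1},t_j)$. Repeating the argument produces a point of $E$ in $(t_0,t_1)=(0,1)$, which Step~1 excludes. Thus $E$ misses every interval $(t_j,t_{j+1})$, and by Step~2 it misses their mirror images.
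\end{proof}

\begin{lemma}\label{lm:interp}
Fix a rational $y>0$. Then $\Phi(x,y)=(xy-N)_+$ for all rational $x\in\Sigma_N$, and $\Phi(\cdot,y)$ is affine on the rational points of the closure of each gap of $\Sigma_N$.
\end{lemma}

\begin{proof}
Comparing the dimensions of the domain and target of $T$ gives $\Phi(x,y)\ge(xy-N)_+$, with equality at $x=0$. If $x=r_1/d_1\in E$, take an $(N/x)$-spread $\bP$ of shape $(r_1;d_1)$. Then $H_y(\bP)\le r_1(y-N/x)_+=d_1(xy-N)_+$. Together with \eqref{eq:Phi} and Lemma~\ref{lm:E}, this proves the first assertion.

For the second, write $y=r_2/d_2$. By Lemma~\ref{lm:minmax}, for each rational $x\ge0$, almost every $\bQ$ of shape $(r_2;d_2)$ minimizes $H_x$. Choose one $\bQ$ that does so for all these $x$. Then $d_2\Phi(x,y)=H_x(\bQ)$. As a function of real $x$, the right side is the maximum of finitely many affine functions with integer coefficients. It suffices to show that each of its breakpoints $x>0$, necessarily rational, lies in $E$.

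At a breakpoint, $x\dim U-\varphi_{\bQ}(U)$ has two maximizers $U,V$ with $\dim U<\dim V$. We have
\[
\varphi_{\bQ}(U+V)+\varphi_{\bQ}(U\cap V)\le\varphi_{\bQ}(U)+\varphi_{\bQ}(V),
\]
and the same relation holds with equality for $\dim$. So $U+V$ is also a maximizer, and we may assume $U\subsetneq V$. Let $k=\dim V/U$. The induced maps $V/U\to\bQ_i^\top V/\bQ_i^\top U$ form a configuration of some shape $(k;a)$. Since $U$ and $V$ are both maximizers, $\sum_ia_i=xk$. Maximality of $U$ also gives $\varphi_{\bQ}(U')-\varphi_{\bQ}(U)\ge x\dim(U'/U)$ for $U\subseteq U'\subseteq V$. This configuration is therefore $x$-spread.

A direct sum of two $x$-spread configurations is $x$-spread. Indeed, given a subspace $A$ of the sum, let $A'$ be its intersection with the first summand and $A''$ its projection to the second, so that $\dim A=\dim A'+\dim A''$. The $i$-th image of $A$ contains that of $A'$ in the first summand, and it projects onto that of $A''$ in the second. Hence $\varphi(A)\ge\varphi(A')+\varphi(A'')\ge x\dim A$.

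Now take the direct sum of the $N$ cyclic relabelings of our configuration. It is $x$-spread and has shape $(Nk;xk)$, with equal blocks. By \eqref{eq:E}, $N/x\in E$, and so $x\in E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:T} and \eqref{eq:Phi}, every pair of dimensions $r_1,r_2$ satisfies $\dim\cB(S_1,S_2)\ge d_1d_2\Phi(x,y)$, with equality for generic pairs. The gaps of $\Sigma_N$ have rational endpoints, so Lemma~\ref{lm:interp} gives \eqref{eq:dim}. In both cases of \eqref{eq:dim},
\begin{equation}\label{eq:half}
\Phi(x,y)=0\iff x^+y\le N .
\end{equation}
By Lemma~\ref{lm:E}, $N/x^+\in\Sigma_N$. Therefore $y\le N/x^+$ holds if and only if $\lceil y\rceil_N\le N/x^+$, which is \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The inequality $N\le m_1m_2/(r_1r_2)$ is the same as $xy\le N$. By \eqref{eq:half} it is always necessary. It is sufficient if $x\in\Sigma_N$, and by symmetry if $y\in\Sigma_N$. In the remaining case $x+y\le N$, and we may assume $x\le y$ and $x\notin\Sigma_N$. Then $x\le N/2$, so $x\in(t_j,t_{j+1})$ for some $j$. It follows that $x^+y\le t_{j+1}(N-x)<t_{j+1}(N-t_j)=N$.
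\end{proof}

\subsubsection{Proof of Theorem \ref{thm:one}}\label{app:one}

Fix a basis matrix $\bQ$ of $S_2$. It is $\kappa$-spread. For integers $r,d\ge0$, let $f(r,d)$ be the minimum of $h(\bP,\bQ)$ over all $\bP$ of shape $(r;d)$. Thus $f(0,d)=0$ and $f(r,0)=rr_2$. The next lemma compares the effect of removing one column from every block of $\bP$ with the effect of removing one row.

\begin{lemma}\label{lm:rec}
For all $r,d\ge1$,
\[
f(r,d-1)-f(r,d)\ \ge\ \kappa\,\big(f(r,d)-f(r-1,d)\big).
\]
\end{lemma}

\begin{proof}
Let $\bP$, of shape $(r;d)$, and an additional vector $\mat{p}\in\R^r$ have independent standard Gaussian entries. All statements below hold almost surely. Let $K=\ker T_{\bP,\bQ}$, so that $\dim K=f(r,d)$, and put
\[
A=\{\bM^\top\mat{p}:\bM\in K\}\subseteq\R^{r_2}.
\]
Let the columns of $\mat{B}\in\R^{r\times(r-1)}$ be an orthonormal basis of $\mat{p}^\perp$, chosen as a function of $\mat{p}$. The elements of $K$ with $\bM^\top\mat{p}=\mat{0}$ are the matrices $\mat{B}\bM'$ with $(\mat{B}^\top\bP_i)^\top\bM'\bQ_i=\mat{0}$ for all $i$. Given $\mat{p}$, the matrices $\mat{B}^\top\bP_i$ form a standard Gaussian configuration of shape $(r-1;d)$. Hence
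\begin{equation}\label{eq:row}
\dim A=f(r,d)-f(r-1,d).
\end{equation}

Let $\mat{p}_i$ be the last column of $\bP_i$. For $0\le i\le N$, let $K_i$ be the kernel of $T$ after the columns $\mat{p}_{i+1},\ldots,\mat{p}_N$ are deleted. Then $K_0\supseteq\cdots\supseteq K_N=K$ and $\dim K_0=f(r,d-1)$. For $1\le i\le N$ and $\mat{z}\in\R^r$, consider the linear map
\[
\Lambda_{i,\mat{z}}:K_{i-1}\to\R^{d_2},\qquad\bM\mapsto\bQ_i^\top\bM^\top\mat{z}.
\]
Its kernel at $\mat{z}=\mat{p}_i$ is $K_i$. The space $K_{i-1}$ is independent of $(\mat{p}_i,\mat{p})$. Given $K_{i-1}$, the map depends linearly on $\mat{z}$, so its rank takes the same maximal value for almost every $\mat{z}$. Consequently,
\[
\dim K_{i-1}-\dim K_i=\rank\Lambda_{i,\mat{p}_i}=\rank\Lambda_{i,\mat{p}}\ge\dim\bQ_i^\top A,
\]
where the last step uses $K\subseteq K_{i-1}$. Summing over $i$ gives $f(r,d-1)-f(r,d)\ge\varphi_{\bQ}(A)\ge\kappa\dim A$. Now apply \eqref{eq:row}.
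\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The hypothesis of (a) is $x>\kappa$, which gives $H_x(\bQ)>0$. The first assertion of Lemma~\ref{lm:minmax}, with the two sides exchanged, yields $h(\bP,\bQ)\ge d_1H_x(\bQ)>0$ for every $\bP$.

Now let $x=r_1/d_1<\kappa$, and define
\[
u=\frac{x(1+\kappa)}{\kappa(1+x)}<1,\qquad w=\frac{1+x}{1+\kappa},\qquad g(r,d)=r_1r_2\,u^{-r}w^{d}.
\]
Lemma~\ref{lm:rec} and the identity $1/w+\kappa u=1+\kappa$ give, for $r,d\ge1$,
\begin{align*}
(1+\kappa)f(r,d)&\le f(r,d-1)+\kappa f(r-1,d),\\
(1+\kappa)g(r,d)&= g(r,d-1)+\kappa g(r-1,d).
\end{align*}
On the boundary, $f(0,d)=0\le g(0,d)$, and $f(r,0)=rr_2\le g(r,0)$ for $r\le r_1$. Induction on $r+d$ shows that $f(r,d)\le g(r,d)$ whenever $r\le r_1$. Since $I(x,\kappa)=x\ln u-\ln w$, the case $(r,d)=(r_1,d_1)$ is \eqref{eq:rate}.

For (b), direct differentiation gives $\partial_xI=\ln u$ and $\partial_x^2I=1/(x(1+x))$. Both $I$ and $\partial_xI$ vanish at $x=\kappa$. As $\kappa\ge1$, we have $\partial_x^2I\ge1/(2\kappa^2)$ on $(0,\kappa]$. The hypothesis $x\le(1-\varepsilon)\kappa$ therefore implies
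\[
I(x,\kappa)\ge\frac{(\kappa-x)^2}{4\kappa^2}\ge\frac{\varepsilon^2}{4}>\frac{\ln(r_1r_2)}{d_1}.
\]
By \eqref{eq:rate}, the dimension of the blind space is less than $1$, so it is zero.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
We use the standard F{\o}lner property of polynomial rings. Let $R_\ell$ be the space of real polynomials of degree at most $\ell$ in the entries of $\bP\in\R^{r_1\times m_1}$. Then $\dim R_{\ell+1}/\dim R_\ell\to1$. For a nonzero subspace $V$ of the space $R_\ell^{r_1}$ of polynomial vectors, put
\[
V_i=\{\mat{v}\in V:\bP_i^\top\mat{v}(\bP)\equiv\mat{0}\},\qquad
\rho(V)=\frac{\sum_i\dim V_i}{\dim V}.
\]
For $V=R_\ell^{r_1}$ we have $\dim V_i\ge r_1\dim R_\ell-d_1\dim R_{\ell+1}$. Since $\lambda<N(1-d_1/r_1)$, we can fix $\ell$ with $\rho(R_\ell^{r_1})>\lambda$. Let $V\subseteq R_\ell^{r_1}$ maximize $\rho$, and call the maximum $\rho^*>\lambda$.

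Identify $V$ with $\R^n$ through a basis $\mat{v}_1,\ldots,\mat{v}_n$, and let $\bQ_i\in\R^{n\times n}$ have column space $V_i$. For $U\subseteq\R^n$ we have $\dim\bQ_i^\top U=\dim V_i-\dim(V_i\cap U^\perp)$. Maximality of $\rho^*$ gives $\sum_i\dim(V_i\cap U^\perp)\le\rho^*\dim U^\perp$, and so
\[
\varphi_{\bQ}(U)\ge\rho^*n-\rho^*\dim U^\perp=\rho^*\dim U .
\]
Thus $\bQ$ has full row rank, and its row space $S_2\subseteq\R^{Nn}$ has spread greater than $\lambda$.

Let $\bM(\bP)=(\mat{v}_1(\bP)\ \cdots\ \mat{v}_n(\bP))$. Each column of $\bM(\bP)\bQ_i$ is the value at $\bP$ of an element of $V_i$, so $\bP_i^\top\bM(\bP)\bQ_i=\mat{0}$. For generic $\bP$ we have $\bM(\bP)\ne\mat{0}$, and hence $h(\bP,\bQ)\ge1$. Since generic $\bP$ minimizes $h(\cdot,\bQ)$, the same holds for every $\bP$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:none}}\label{app:none}

\begin{proof}
Let $\mat{G}\in\cB(S_1,S_2)$ have rank $k\ge1$. Write $\mat{G}=\mat{A}^\top\mat{B}$, where the $k$ rows of $\mat{A}$ and of $\mat{B}$ are bases of subspaces $U_1\subseteq S_1$ and $U_2\subseteq S_2$. The equation $\mat{G}_{ii}=\mat{A}_i^\top\mat{B}_i=\mat{0}$ says that the blocks $\mat{A}_i$ and $\mat{B}_i$ have orthogonal column spaces in $\R^k$. Hence $\dim\pi_iU_1+\dim\pi_iU_2\le k$. Summing over $i$ gives $\kappa(S_1)+\kappa(S_2)\le N$, which proves the first assertion.

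For the equality case, let $\mat{u}$ be nonzero exactly on the first $j$ blocks and $\mat{v}$ exactly on the other $N-j$, where $1\le j<N$. Their spans have spreads $j$ and $N-j$, and $\mat{u}\mat{v}^\top$ is blind.

Next, let $\bP$ have orthonormal rows. An orthonormal basis matrix of a subspace $U\subseteq S_1$ has the form $\mat{C}\bP$, where $\mat{C}$ has orthonormal rows. Then
\[
\dim U=\sum_i\|\mat{C}\bP_i\|_F^2\le\mu_1\sum_i\rank(\mat{C}\bP_i)=\mu_1\sum_i\dim\pi_iU .
\]
So $\kappa(S_1)\ge1/\mu_1$, and likewise $\kappa(S_2)\ge1/\mu_2$.

Finally, $\sum_i\bP_i\bP_i^\top=\mat{I}$ and $\sum_i\bQ_i\bQ_i^\top=\mat{I}$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so
\[
\mat{0}\preceq\sum_i(\mu_2\mat{I}-\bQ_i\bQ_i^\top)\otimes(\mu_1\mat{I}-\bP_i\bP_i^\top)
=\sum_i\bQ_i\bQ_i^\top\otimes\bP_i\bP_i^\top-(\mu_1+\mu_2-N\mu_1\mu_2)\mat{I}.
\]
Write $\mat{g}_{\mat{W}}=\bP^\top\bM\bQ$, so that $\|\mat{g}_{\mat{W}}\|_F=\|\bM\|_F$ and $\mat{g}_{\mat{D}_i}=\bP_i^\top\bM\bQ_i$. Evaluating the quadratic form above at $\mathrm{vec}(\bM)$ gives \eqref{eq:stable}.
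\end{proof}

\end{document}
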